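\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\LP}{\mathcal{C}_{LP}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\inte}{int}

\title{Characterization of Lattice Closures via Geometric Lifting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basu and Molinaro showed that the split cuts of a corner relaxation are given by their $\alpha$-cuts. We extend this theorem to a hierarchy and determine how far the hierarchy reaches. We show that \emph{$\alpha$-cuts of order $t$} give exactly the $t$-dimensional lattice cuts, both for finite rational corner relaxations and for the infinite relaxation. As a consequence, a minimal cut-generating pair has finite order if and only if it is continuous piecewise linear. Further, if there are $n$ rows and $N$ integer columns with common denominator $D$, then order $O(nD\log N)$ gives \emph{all} valid cuts. For the master problem this lowers the bound $O(D^{n/2})$ implied by earlier work to $O(n^2D\log D)$. Finally, we construct facets showing that the bound $O(nD\log N)$ is optimal up to polylogarithmic factors.
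\end{abstract}

\section{Introduction}

A cutting plane can be described by a disjunction that proves it or by a formula that produces its coefficients. For split cuts of corner relaxations, Basu and Molinaro \cite{BM} showed how to pass from the first description to the second: aggregate the rows with an integer vector $\alpha$ and apply the Gomory mixed-integer (GMI) function.

Split cuts use the integrality of one linear form. The \emph{lattice cuts} of Dash, G\"unl\"uk and Mor\'an \cite{DGM} use $t$ forms at once, and they include all $t$-branch split cuts \cite{LR}. In this paper we identify their cut-generating functions, describe the functions that arise for some $t$, and find how large $t$ must be to obtain the whole corner polyhedron. Section~\ref{sec:prelim} contains the definitions and Section~\ref{sec:results} the results.

\subsection{Preliminaries}\label{sec:prelim}

\subsubsection{Corner Relaxations and Valid Cuts}

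Let $f\in\R^n\setminus\Z^n$ and $R,Q\subseteq\R^n$. Let $\LP(f,R,Q)$ consist of the triples $(x,s,y)$ with
\[
x=f+\sum_{r\in R}r\,s(r)+\sum_{q\in Q}q\,y(q),
\]
where $s$ and $y$ are non-negative and finitely supported. The \emph{corner relaxation} $\C(f,R,Q)$ is the subset on which $x$ and $y$ are integral. We call $\C(f,\R^n,\R^n)$ the \emph{infinite relaxation}.

A \emph{cut} is a pair of functions $\psi:R\to\R_+$ and $\pi:Q\to\R_+$, identified with the inequality
\begin{equation}\label{eq:cut}
\sum_{r\in R}\psi(r)s(r)+\sum_{q\in Q}\pi(q)y(q)\ge1 .
\end{equation}
It is \emph{valid} if it holds on $\C(f,R,Q)$. One cut \emph{dominates} another if it is pointwise no larger on $R$ and $Q$. A valid cut is \emph{minimal} if no other valid cut dominates it.

We call $\pi:\R^n\to\R$ \emph{piecewise linear} if it is periodic modulo $\Z^n$ and $[0,1]^n$ is a finite union of closed polytopes on each of which $\pi$ is affine. Such a function is continuous. Logarithms are to base $2$.

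\subsubsection{Lattice Cuts}

A cut is a \emph{lattice cut of dimension $t$} if there are $\alpha\in\Z^{t\times n}$ and $\beta:Q\to\Z^t$ such that it holds at every point of $\LP(f,R,Q)$ with
\[
\alpha x+\sum_{q\in Q}\beta(q)y(q)\in\Z^t .
\]
These cuts are valid, and together they define the \emph{$t$-dimensional lattice closure}. A point at which $t$ forms are integral satisfies all split disjunctions on those forms. Hence split cuts are lattice cuts of dimension $1$, and $t$-branch split cuts are lattice cuts of dimension $t$.

\subsubsection{$\alpha$-cuts of Order $t$}

A full-dimensional convex set $B\subseteq\R^t$ is \emph{lattice-free} if $\inte(B)\cap\Z^t=\emptyset$. For a convex set $S$ with $0\in\inte(S)$, let $\gamma_S(u)=\inf\{\tau>0:u\in\tau S\}$.

Take $\alpha\in\Z^{t\times n}$ and a maximal lattice-free set $B\subseteq\R^t$ with $\alpha f\in\inte(B)$. The associated \emph{$\alpha$-cut of order $t$} is
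\begin{equation}\label{eq:alpha}
\psi_{\alpha,B}(r)=\gamma_{B-\alpha f}(\alpha r),\qquad
\pi_{\alpha,B}(q)=\min_{w\in\Z^t}\gamma_{B-\alpha f}(\alpha q+w).
\end{equation}
This is the intersection cut \cite{Balas} of the aggregated rows, strengthened by trivial lifting \cite{BJ,DW}. The order $t$ may exceed $n$.

For $t=1$ the only choice is $B=[\lfloor\alpha f\rfloor,\lceil\alpha f\rceil]$. Then \eqref{eq:alpha} is the GMI cut of the aggregated row, that is, the $\alpha$-cut of \cite{BM}.

\subsection{Statement of Results}\label{sec:results}

We first extend the characterization of \cite{BM} to every $t$.

\begin{thm}\label{thm:equiv}
Every $\alpha$-cut of order $t$ is a lattice cut of dimension $t$ for $\C(f,R,Q)$. Conversely, every lattice cut of dimension $t$ is dominated by an $\alpha$-cut of order $t$ in each of the following cases:
\begin{enumerate}
\item[(i)] $t=1$, and $R,Q$ are arbitrary;
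\item[(ii)] $R$ and $Q$ are finite sets of rational vectors;
\item[(iii)] $\cone(R)=\R^n$, and $Q$ is arbitrary.
\end{enumerate}
\end{thm}

Since $\alpha$-cuts of order $1$ are split cuts (Lemma~\ref{lem:easy}), case (i) recovers the main theorem of \cite{BM}. Case (iii) includes the infinite relaxation. For $t\ge2$ some hypothesis on the columns is necessary; see Section~\ref{sec:char}.

The union of all levels of the hierarchy has an intrinsic description.

\begin{thm}\label{thm:pwl}
For a minimal valid cut $(\psi,\pi)$ of the infinite relaxation, the following are equivalent: (a) it is an $\alpha$-cut of some order; (b) it is a lattice cut of some dimension; (c) $\pi$ is piecewise linear. If $\pi$ has $k$ pieces on $[0,1]^n$, then order $n+k$ suffices.
\end{thm}

Thus every piecewise linear minimal pair is a trivially lifted intersection cut, once the lattice-free set is allowed extra dimensions. When the integer columns have a common denominator, a single level already contains every valid cut.

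\begin{thm}\label{thm:upper}
Let $D\ge2$ be an integer, and let $Q\subseteq\frac1D\Z^n$ meet $N\ge1$ classes modulo $\Z^n$. Then every valid cut for $\C(f,R,Q)$ is a lattice cut of some dimension
\[
t\le257\,nD\,(\lceil\log N\rceil+1).
\]
If $R$ is finite and rational, or if $\cone(R)=\R^n$, then it is dominated by an $\alpha$-cut of order $t$.
\end{thm}

As $N\le D^n$, order $O(n^2D\log D)$ suffices regardless of the number of columns. For half-integral columns, order $O(n^2)$ suffices. Our last result shows that the product $nD$ is needed, even for facets.

\begin{thm}\label{thm:lower}
There is a constant $C$ with the following property. For every even $D\ge C$ and every $n\ge C\log^3D$, there is a non-empty relaxation $\C(f,\emptyset,Q)$ with $\{f\}\cup Q\subseteq\frac1D\Z^n$ and $\log|Q|\le C(\log n+\log^4D)$, whose convex hull has a facet-defining cut that is not a lattice cut of any dimension below $nD/(C\log^3D)$.
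\end{thm}

On these instances the bounds of Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor polynomial in $\log(nD)$. Taking $n=\lceil C\log^3D\rceil$ also shows that no bound polylogarithmic in the group size $D^n$ is possible.

\paragraph{Comparison with earlier work}
Like \cite{BM}, we build on the geometric lifting of Conforti, Cornu\'ejols and Zambelli \cite{CCZlift}, which encodes the integrality of $y$ in additional coordinates. Dash, Dey and G\"unl\"uk \cite{DDG} related disjunctions on two forms to planar lattice-free cuts. Case (ii) of Theorem~\ref{thm:equiv} is a routine consequence of the known equivalence between valid cuts and intersection cuts for rational data \cite{CCZequiv,Z}. The new part of that theorem is case (iii), where $\beta$ may be unbounded. It is this case that yields Theorem~\ref{thm:pwl}.

The closest result to Theorem~\ref{thm:upper} that we know is due to Paat, Schl\"oter and Weismantel \cite[Theorem~1]{PSW}. For a non-empty pure-integer corner whose columns generate a group of order $\Delta$ modulo $\Z^n$, it gives at most $4\sqrt\Delta+\log\Delta$ forms whose integrality implies all valid cuts. For the master problem, in which $Q$ represents every class of $\frac1D\Z^n/\Z^n$, this is $O(D^{n/2})$. Their forms serve all cuts simultaneously. Ours depend on the cut, as the definition of the closure permits, so Theorem~\ref{thm:upper} is not a bound on their integrality number.

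\section{Lattice-free Cuts and Lattice Cuts}

We use the following structure theorem.

\begin{fact}[\cite{Lovasz,BCCZ}]\label{fact:max}
Let $W\ne\{0\}$ be a rational subspace of $\R^t$. Consider the convex sets that are full-dimensional in $W$ and have no integer point in their relative interior. Each is contained in a maximal one, and each maximal one is a polyhedron $P+L$, where $P$ is a polytope and $L$ is a rational subspace.
\end{fact}

\begin{lemma}\label{lem:easy}
The minimum in \eqref{eq:alpha} is attained, and $\pi_{\alpha,B}$ is piecewise linear. The cut $(\psi_{\alpha,B},\pi_{\alpha,B})$ is a lattice cut of dimension $t$, and it is a split cut if $t=1$.
\end{lemma}

\begin{proof}
Write $B=P+L$ and $\gamma=\gamma_{B-\alpha f}$. The function $\gamma$ is a maximum of finitely many linear functions, is invariant under $L$, and has bounded sublevel sets in $\R^t/L$. The image of $\Z^t$ in $\R^t/L$ is discrete. Hence the vectors $w$ with $\gamma(\alpha q+w)\le\gamma(\alpha q)$ for some $q\in[0,1]^n$ fall into finitely many classes modulo $L$. So on $[0,1]^n$ the function $\pi_{\alpha,B}$ is a minimum of finitely many polyhedral functions. It is periodic because $\alpha$ is integral.

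Let $\beta(q)$ attain the minimum for $q$. For $(x,s,y)\in\LP(f,R,Q)$, the vector $z=\alpha x+\sum_q\beta(q)y(q)$ satisfies
\begin{equation}\label{eq:z}
z=\alpha f+\sum_r(\alpha r)\,s(r)+\sum_q(\alpha q+\beta(q))\,y(q).
\end{equation}
By sublinearity, the left side of \eqref{eq:cut} is at least $\gamma(z-\alpha f)$. This is at least $1$ whenever $z\notin\inte(B)$. That condition holds for $z\in\Z^t$, and for $t=1$ it is a split disjunction.
\end{proof}

For the converse we work in $\R^t$. Fix $\bar f\in\R^t$ and let $\G$ be a family of pairs $(g,c)\in\R^t\times\R_+$, each consisting of a \emph{vector} and a \emph{price}. A \emph{weighting} $\lambda$ assigns finitely supported non-negative weights to the pairs. We write $\sum\lambda g$ and $\sum\lambda c$ for the weighted sums. Call $\G$ \emph{free} if every weighting satisfies
\[
\bar f+\sum\lambda g\in\Z^t\quad\Longrightarrow\quad\sum\lambda c\ge1 .
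\]
Taking $\lambda=0$ shows that freeness forces $\bar f\notin\Z^t$. A maximal lattice-free set $B$ \emph{covers} $\G$ if $\bar f\in\inte(B)$ and $\gamma_{B-\bar f}(g)\le c$ for all $(g,c)\in\G$.

\begin{lemma}\label{lem:cover}
Let $V\subseteq\R^t$ be a rational subspace and let $\G=\G_0\cup\G_1$ be free. Suppose that the vectors of $\G_0$ generate $V$ as a cone, that $\G_1$ is bounded in $\R^t\times\R_+$, and that the vectors of $\G_1$ lie in finitely many rational translates of $V$. Then some $B$ covers $\G$.
\end{lemma}

\begin{proof}
We claim that there is $M>0$ such that, for every weighting $\lambda$ and every $z\in\Z^t$,
\begin{equation}\label{eq:robust}
\sum\lambda c+M\|e\|\ge1,\qquad\text{where } e=z-\bar f-\sum\lambda g .
\end{equation}
The constants below do not depend on $\lambda$ or $z$.

Let $\Pi$ be the orthogonal projection onto $V^\perp$, which is a rational map. Let $b_1,\dots,b_k$ be the distinct projections of the vectors of $\G_1$; they are rational. Let $\mu_i$ be the total weight of the pairs of $\G_1$ that project to $b_i$. Then
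\[
\Pi(z-\bar f)=\sum_i\mu_ib_i+\Pi e .
\]
Describe $\cone(b_1,\dots,b_k)$ by finitely many rational inequalities $h\cdot u\le0$.

Suppose first that $h\cdot\Pi(z-\bar f)>0$ for one of these $h$. As $z$ ranges over $\Z^t$, this quantity ranges over a translate of a discrete subgroup of $\R$, so its positive values are bounded away from $0$. Since $h\cdot\Pi e\ge h\cdot\Pi(z-\bar f)$, the norm $\|e\|$ is bounded away from $0$ as well. Thus \eqref{eq:robust} holds for large $M$.

Otherwise $\Pi(z-\bar f)$ lies in the cone. Hoffman's bound \cite{Hoffman} states that the distance to a non-empty polyhedron is at most a constant, depending only on the constraint matrix, times the constraint violation. It gives $\mu'\ge0$ with $\sum_i\mu_i'b_i=\Pi(z-\bar f)$ and $\|\mu'-\mu\|_1=O(\|e\|)$.

Adjust the weights on $\G_1$ to have totals $\mu'$: scale down group $i$ if $\mu_i'<\mu_i$, and otherwise add weight to one of its pairs. Since $\G_1$ is bounded, $\sum\lambda g$ and $\sum\lambda c$ change by $O(\|e\|)$. The new residual lies in $V$ and has norm $O(\|e\|)$. Each vector of a fixed basis of $V$, and its negative, is a non-negative combination of vectors of $\G_0$. So the residual can be added using $\G_0$ at price $O(\|e\|)$. The resulting weighting reaches $z$ exactly, and freeness gives \eqref{eq:robust}.

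The set $\{\bar f+\sum\lambda g+e:\sum\lambda c+M\|e\|<1\}$, with $\lambda$ and $e$ both varying, is open and convex and contains $\bar f$. By \eqref{eq:robust} it has no integer point. Let $B$ be a maximal lattice-free set containing it. For $(g,c)\in\G$ we have $\bar f+\tau g\in B$ whenever $\tau\ge0$ and $\tau c<1$. Hence $\gamma_{B-\bar f}(g)\le c$.
\end{proof}

\section{A Bounded Geometric Lifting}

If $Q$ is infinite, the lifted columns $\alpha q+\beta(q)$ may be unbounded, and Lemma~\ref{lem:cover} does not apply. We show that $\beta$ can be replaced by a lifting that makes them bounded, without increasing the dimension.

\begin{lemma}\label{lem:bounded}
Let $V$ be a rational subspace containing $\bar f$, and let $\G_0\cup\G_1$ be free. Suppose that the vectors of $\G_0$ generate $V$ as a cone, that the vectors of $\G_1$ lie in $V+\Z^t$, and that the prices of $\G_1$ are at most some $c_0$. Then one can add an integer vector to each vector of $\G_1$ so that the resulting family $\G_1'$ is bounded and $\G_0\cup\G_1'$ is free.
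\end{lemma}

\begin{proof}
\emph{A finite tree.} For $F\subseteq\G_1$, let $W_F$ be the span of $V$ and the vectors of $F$. This is a rational subspace, and it is non-zero because it contains $\bar f$. The set
\[
S_F=\Big\{\bar f+\sum\lambda g:\ \lambda\text{ is a weighting of }\G_0\cup F,\ \sum\lambda c<1\Big\}
\]
is convex and full-dimensional in $W_F$, contains $\bar f$, and has no integer point. Let $B_F=P_F+L_F\supseteq S_F$ be given by Fact~\ref{fact:max}, and write
\[
B_F-\bar f=\{u\in W_F:\ a_i(u)\le1\ (i\in I_F),\ \ h_j(u)\le0\ (j\in J_F)\}
\]
with finitely many non-zero linear functionals on $W_F$. Since $S_F\subseteq B_F$, every $(g,c)\in\G_0\cup F$ satisfies $a_i(g)\le c$ and $h_j(g)\le0$. In particular each $h_j$ vanishes on $V$.

Define the \emph{children} of $F$ to be $F_j=\{(g,c)\in F:h_j(g)=0\}$ for $j\in J_F$. Then $W_{F_j}\subseteq\ker h_j$, so the dimension drops from parent to child. Starting at the root $\G_1$ we therefore obtain a finite tree.

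\emph{The new vectors.} For $(g,c)\in\G_1$, let $L(g,c)$ be the intersection of the spaces $L_F$ over all nodes $F$ containing $(g,c)$. Only finitely many subspaces arise in this way, and they are rational. For each such node we have $\bar f+g/(c_0+1)\in P_F+L_F$, so the distance from $g$ to $L_F$ is uniformly bounded.

For a fixed finite list of subspaces, the distance to their intersection is at most a constant times the sum of the distances to them, since both are norms on the quotient by the intersection. Hence the distance from $g$ to $L(g,c)$ is uniformly bounded. By rationality we can choose $w\in L(g,c)\cap\Z^t$ with $g+w$ uniformly bounded. The pairs $(g+w,c)$ form $\G_1'$.

\emph{Freeness.} Take a weighting $\lambda$ with $\sum\lambda c<1$. Let $u$ and $u'$ be the weighted sums of the old and of the new vectors. Let $F$ be a deepest node containing all pairs of $\G_1$ that have positive weight.

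For $i\in I_F$ we have $a_i(u)\le\sum\lambda c<1$. For $j\in J_F$, some pair of $F$ with positive weight lies outside $F_j$, so $h_j(u)<0$. Thus $\bar f+u$ is in the relative interior of $B_F$. By construction $u'-u\in L_F$. So $\bar f+u'$ is in this relative interior too, and it is not integral.
\end{proof}

\section{Characterization of Lattice Cuts}\label{sec:char}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
The first assertion is part of Lemma~\ref{lem:easy}. For the converse, let $(\psi,\pi)$ be a lattice cut with data $(\alpha,\beta)$, and put $\bar f=\alpha f$. By the identity \eqref{eq:z}, the family
\[
\G=\{(\alpha r,\psi(r)):r\in R\}\cup\{(\alpha q+\beta(q),\pi(q)):q\in Q\}
\]
is free. If $B$ covers $\G$, then $(\psi_{\alpha,B},\pi_{\alpha,B})$ dominates $(\psi,\pi)$.

In case (i), take $B=[\lfloor\bar f\rfloor,\lceil\bar f\rceil]$. For $(g,c)\in\G$ with $g\ne0$, the point $\bar f+g/\gamma_{B-\bar f}(g)$ is an integer. Freeness gives $c\ge\gamma_{B-\bar f}(g)$, so $B$ covers $\G$.

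In case (ii), apply Lemma~\ref{lem:cover} with $V=\{0\}$ and $\G_1=\G$.

In case (iii), let $V=\alpha\R^n$ and let $\G_0$ consist of the pairs coming from $R$. Since $\cone(R)=\R^n$, there is $c_0$ such that every vector of $[0,1]^n$ equals $\sum_r r\,s(r)$ for some $s\ge0$ with $\sum_r\psi(r)s(r)\le c_0$. Let $\G_1$ consist of the pairs coming from those $q$ with $\pi(q)\le c_0$, and let $\G_1'$ be given by Lemma~\ref{lem:bounded}.

A bounded subset of $V+\Z^t$ lies in finitely many integer translates of $V$, because $V$ is rational. So Lemma~\ref{lem:cover} gives a set $B$ covering $\G_0\cup\G_1'$. Then $\psi_{\alpha,B}\le\psi$ on $R$, and $\pi_{\alpha,B}(q)\le\pi(q)$ whenever $\pi(q)\le c_0$. For the remaining $q$, sublinearity gives
\[
\pi_{\alpha,B}(q)\le\psi_{\alpha,B}(q-\lfloor q\rfloor)\le c_0<\pi(q).\qedhere
\]
\end{proof}

In each of the three cases we can extend $(\psi,\pi)$ outside $R$ and $Q$ by the dominating $\alpha$-cut. So every lattice cut of dimension $t$ is the restriction of one for the infinite relaxation, as shown for split cuts in \cite[Theorem~2]{BM}.

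\paragraph{Necessity of a hypothesis}
Let $f=(\frac12,0)$, $R=\{r\in\R^2:r_2>0\}$, $Q=\emptyset$ and $\psi(r)=r_2$. If $x$ is integral then $s\ne0$, so $\sum_r\psi(r)s(r)=x_2\ge1$. Thus $\psi$ is a lattice cut of dimension $2$. By continuity, a dominating $\alpha$-cut of any order would have $\psi_{\alpha,B}((1,0))=0$. This contradicts its validity for the infinite relaxation, since $f+\frac12(1,0)\in\Z^2$.

\section{Applications}

\subsection{Piecewise Linear Functions as $\alpha$-cuts}

\begin{proof}[Proof of Theorem~\ref{thm:pwl}]
Lemma~\ref{lem:easy} shows that (a) implies (c). If (b) holds, Theorem~\ref{thm:equiv}(iii) gives a dominating $\alpha$-cut whose order is that dimension. It equals $(\psi,\pi)$ by minimality, so (a) holds.

Assume (c), with pieces $P_1,\dots,P_k$. For each $q$ choose $i(q)$ such that $[q]:=q-\lfloor q\rfloor$ lies in $P_{i(q)}$. Consider a point of $\LP(f,\R^n,\R^n)$ at which the $n+k$ forms
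\[
x'=x-\sum_q\lfloor q\rfloor\,y(q),\qquad z_i=\sum_{q:\,i(q)=i}y(q)
\]
are integral. For $z_i>0$ put $\bar q_i=\frac1{z_i}\sum_{q:\,i(q)=i}[q]\,y(q)\in P_i$. Then $x'=f+\sum_r r\,s(r)+\sum_iz_i\bar q_i$, which describes a point of the infinite relaxation. Since $\pi$ is periodic and affine on each $P_i$,
\[
\sum_r\psi(r)s(r)+\sum_q\pi(q)y(q)=\sum_r\psi(r)s(r)+\sum_iz_i\,\pi(\bar q_i)\ge1 .
\]
Hence (b) holds with dimension $n+k$.
\end{proof}

\subsection{All Valid Cuts from $\alpha$-cuts of Low Order}

To prove Theorem~\ref{thm:upper}, we choose forms whose integrality makes every fractional $y$ so expensive that it can be replaced by an integral one at no extra cost. The first step adapts the unique-neighbor argument for expander codes \cite{SS}.

\begin{lemma}\label{lem:hash}
For integers $N,K\ge1$ there is a $0/1$ matrix $E$ with $32K(\lceil\log N\rceil+1)$ rows and $N$ columns such that every $y\in\R^N_+$ with $\sum_jy_j\le K$ and $Ey$ integral is itself integral.
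\end{lemma}

\begin{proof}
Choose $k=\lceil\log N\rceil+1$ independent uniformly random maps $h_i:\{1,\dots,N\}\to\{1,\dots,32K\}$. Fix a set $T$ of size $\sigma\le2K$ and expose the values of $h_i$ on $T$ one at a time. Each repeats an earlier value with conditional probability at most $1/16$. The event $|h_i(T)|\le\sigma/2$ requires at least $\sigma/2$ repeats, so its probability is at most $2^\sigma16^{-\sigma/2}=2^{-\sigma}$. Since $\sum_{\sigma=1}^{2K}N^\sigma2^{-\sigma k}<1$, we can fix the maps so that every non-empty $T$ with $|T|\le2K$ has $|h_i(T)|>|T|/2$ for some $i$.

Let the rows of $E$ be the indicator vectors of the fibers of the maps $h_i$. Given $y$ as in the statement, replace it by $y-\lfloor y\rfloor$, which satisfies the same hypotheses, and let $F$ be the support. On a fiber meeting $F$, the sum of the coordinates is a positive integer, so the fiber contains at least two elements of $F$. Therefore $|h_i(F)|\le\min\{K,|F|/2\}$ for all $i$. If $F\ne\emptyset$, a subset $T\subseteq F$ of size $\min\{2K,|F|\}$ contradicts the choice of the maps.
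\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In this proof $\equiv$ denotes congruence modulo $\Z^n$. Let $(\psi,\pi)$ be valid.

\emph{Normalization.} Let $q_1,\dots,q_N$ represent the classes of $Q$. Let $c_j$ be the infimum of $\sum_q\pi(q)k(q)$ over finitely supported $k:Q\to\Z_+$ with $\sum_qq\,k(q)\equiv q_j$. Then $c_j\le\pi(q)$ for $q\equiv q_j$. Substituting nearly optimal combinations for the $q_j$ shows that $(\psi,c)$ is valid for $\C'=\C(f,R,\{q_1,\dots,q_N\})$, and that
\begin{equation}\label{eq:subadd}
c_j\le\sum_ik_ic_i\quad\text{whenever } k_i\in\Z_+\text{ and }q_j\equiv\sum_ik_iq_i .
\end{equation}

It suffices to prove the theorem for $(\psi,c)$ and $\C'$. Indeed, lattice cuts pull back under the integral substitution
\[
y_j=\sum_{q\equiv q_j}y(q),\qquad x\mapsto x-\sum_j\sum_{q\equiv q_j}(q-q_j)y(q),
\]
and the functions $\pi_{\alpha,B}$ are periodic. For $\C'$, the second assertion follows from the first by Theorem~\ref{thm:equiv}. Number the columns so that $c_1\le\dots\le c_N$.

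\emph{A chain of subgroups.} Let $H_j\subseteq\frac1D\Z^n/\Z^n$ be generated by $q_1,\dots,q_j$, with $H_0=\{0\}$, and let $m_j=[H_j:H_{j-1}]$. Then $m_j\le D$ and $\prod_jm_j\le D^n$. By concavity, $\log m\ge\frac{m-1}{D-1}\log D$ on $[1,D]$, so
\begin{equation}\label{eq:chain}
\sum_j(m_j-1)\le n(D-1).
\end{equation}
Every element of $H_j$ can be written as $\sum_{i\le j}k_iq_i$ with integers $0\le k_i<m_i$. The cost $\sum_ik_ic_i$ of this expression is at most
\[
d_j:=\sum_{i\le j}(m_i-1)c_i .
\]
In particular, write $q_j=\sum_ib_{ij}q_i+w_j$, where $w_j\in\Z^n$, the $b_{ij}$ are integers with $0\le b_{ij}<m_i$, and $b_{ij}=0$ for $i>j$. By \eqref{eq:subadd}, $c_j\le d_j$.

\emph{The forms.} For $\ell\in\Z$ let $I_\ell=\{j:2^\ell\le c_j<2^{\ell+1}\}$. For each non-empty $I_\ell$, put $e(\ell)=\max I_\ell$ and $K_\ell=\lceil d_{e(\ell)}/2^\ell\rceil$. Since $d_{e(\ell)}\ge c_{e(\ell)}\ge2^\ell$, we have $K_\ell\le2d_{e(\ell)}/2^\ell$. Summing a geometric series and using \eqref{eq:chain},
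\[
\sum_\ell K_\ell\le2\sum_{i:\,c_i>0}(m_i-1)\sum_{\ell:\,2^{\ell+1}>c_i}\frac{c_i}{2^\ell}\le8n(D-1).
\]
Let $E_\ell$ be the matrix of Lemma~\ref{lem:hash} for the parameters $|I_\ell|$ and $K_\ell$. We use the forms
\[
x'=x-\sum_jw_jy_j,\qquad z_i=\sum_jb_{ij}y_j,\qquad E_\ell\,(y_j)_{j\in I_\ell}.
\]
The form $z_i$ is identically zero unless $m_i>1$. So the first two groups contain at most $nD$ non-zero forms, and the total is at most $257nD(\lceil\log N\rceil+1)$.

\emph{Validity.} Take a point $(x,s,y)$ of the linear relaxation of $\C'$ at which all these forms are integral. If $y$ is integral then so is $x$, and the cut holds. Otherwise let $k$ be the largest index with $y_k\notin\Z$.

The numbers $z_i'=\sum_{j\le k}b_{ij}y_j$ are integers, and they vanish for $i>k$. Moreover,
\[
x'=f+\sum_r r\,s(r)+\sum_iz_iq_i\equiv f+\sum_r r\,s(r)+\sum_{i\le k}z_i'q_i+\sum_{j>k}y_jq_j .
\]
The sum $\sum_{i\le k}z_i'q_i$ represents an element of $H_k$. Replacing it by an expression of cost at most $d_k$ gives a point of $\C'$. Hence
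\[
\sum_r\psi(r)s(r)+d_k+\sum_{j>k}c_jy_j\ge1 .
\]

It remains to show that $\sum_{j\le k}c_jy_j\ge d_k$. If $c_k=0$, then $d_k=0$. Otherwise $k\in I_\ell$ for some $\ell$. In $(y_j)_{j\in I_\ell}$, set the coordinates with $j>k$ to zero. The resulting vector is not integral, but its image under $E_\ell$ is. By Lemma~\ref{lem:hash} its coordinate sum exceeds $K_\ell$. Therefore $\sum_{j\le k}c_jy_j\ge2^\ell K_\ell\ge d_{e(\ell)}\ge d_k$.
\end{proof}

\subsection{Pure Integer Programs with Facets of High Order}

We now prove Theorem~\ref{thm:lower}. If there are too few forms, their coefficient vectors have a sparse dependence modulo a prime $p$, and dividing it by $p$ gives a fractional point at which all forms are integral. We arrange for such a point to be cheaper than every integral solution.

Let $D=2m$ be large and let $K=\lfloor(m-1)/2\rfloor$. By Bertrand's postulate, choose an odd prime $p=O(\log D)$ with $(27/16)^p\ge4K$. Let
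\[
X=\{a\in\{\pm1\}^{4p}:\ a_1=1,\text{ and $a$ has an even number of entries }-1\},
\]
so that $|X|=16^p/4$. Write $a^\perp=\{b\in X:a\cdot b=0\}$. The next lemma is the Frankl--Wilson argument \cite{FW}, in the form of \cite{Nilli}, combined with a rank bound in the style of Haemers \cite{Haemers}.

\begin{lemma}\label{lem:FW}
Let $z$ map $X$ into an $\F_p$-vector space of dimension less than $K$. Then for some $a\in X$, the vector $z(a)$ lies in the span of $\{z(b):b\in a^\perp\}$.
\end{lemma}

\begin{proof}
For $a,b\in X$, the number $a\cdot b$ is a multiple of $4$ in $(-4p,4p]$. So $p$ divides it exactly when $b\in\{a\}\cup a^\perp$. The matrix $\Phi(a,b)=1-(a\cdot b)^{p-1}$ over $\F_p$ is therefore $1$ at these pairs and $0$ elsewhere. Its rows are multilinear polynomials in $b$ of degree less than $p$. So its rank is at most $\sum_{i<p}\binom{4p}{i}\le4^{4p}/3^{3p}$, as one sees by expanding $(1+3)^{4p}$.

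If the lemma fails, there are linear functionals $\varphi_a$ with $\varphi_a(z(a))=1$ and $\varphi_a(z(b))=0$ for $b\in a^\perp$. The matrix $(\varphi_a(z(b)))$ has rank less than $K$, and its entrywise product with $\Phi$ is the identity. Rank is submultiplicative under entrywise products, so $16^p/4<K(256/27)^p$. This contradicts the choice of $p$.
\end{proof}

We embed $X$ by low-degree monomials, in the spirit of Kahn and Kalai \cite{KK}. Let $v(a)\in\{\pm1\}^\nu$ list the products of at most three distinct coordinates of $a$, so $\nu=O(\log^3D)$. The empty product is coordinate $0$, so $v(a)_0=1$.

Let $\Lambda\subseteq\Z^\nu$ be the group generated by the vectors $v(a)$. For $u\in\Lambda$, let $\bar u\in\{0,\dots,m-1\}^\nu$ be its residue modulo $m$, and let $H$ be the set of these residues. For $u\in H$ define the finite number
\[
\delta(u)=\min\Big\{\sum_a\kappa_a:\ \kappa\in\Z_+^X,\ \sum_a\kappa_av(a)\equiv u\pmod m\Big\}.
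\]
Coordinate $0$ shows that $\delta(u)\equiv u_0\pmod m$, and hence $\delta(u)\ge u_0$.

\begin{lemma}\label{lem:hole}
Let $\lambda\in\R_+^X$ satisfy $\sum_b\lambda_b\le K$ and $u:=\sum_b\lambda_bv(b)\in\Lambda$. Then $\delta(\bar u)\ge\bar u_0=\sum_b\lambda_b$. The inequality is strict if, for some $a$, the support of $\lambda$ lies in $\{a\}\cup a^\perp$ and $\lambda_a\notin\Z$.
\end{lemma}

\begin{proof}
The first assertion holds because $u_0=\sum_b\lambda_b$ lies in $[0,m)$. Suppose that equality holds, and let $\kappa$ attain $\delta(\bar u)$. The vectors $\sum_b\kappa_bv(b)$ and $u$ are congruent modulo $m$ and have entries in $[-K,K]$. Since $2K<m$, they are equal. Thus $\sum_b\kappa_bP(b)=\sum_b\lambda_bP(b)$ for every real polynomial $P$ of degree at most three.

The polynomial $P(b)=(a\cdot b)^2(4p-a\cdot b)$ is non-negative on $X$ and vanishes there exactly on $\{a\}\cup a^\perp$. So if $\lambda$ is supported on this set, then $\kappa$ is too. Taking $P(b)=a\cdot b$ now gives $\lambda_a=\kappa_a\in\Z$.
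\end{proof}

\paragraph{The instance}
Let $k=\lfloor(n-1)/(\nu+1)\rfloor$. If $C$ is large, then $k\ge3$. There are $k$ blocks of rows, each with $\nu$ \emph{main} rows and one \emph{selector} row. There is also one \emph{global} row, and any remaining rows are zero. The vector $f$ is $1/2$ in the selector rows and $0$ elsewhere.

Put $M=m+2\max_{u\in H}\delta(u)$. The columns, together with non-negative costs $\theta$, are listed below. Here $1\le j\le k$, $a\in X$ and $u\in H$, and unlisted entries are zero.
\[
\begin{array}{c|ccc|c}
\text{column}&\text{main rows}&\text{selector rows}&\text{global row}&\theta\\\hline
q_{j,a}&v(a)/m\text{ in block }j&0&1/D&1\\
q'_{j,u}&-u/m\text{ in block }j&1/2\text{ in block }j&-u_0/D&M-\delta(u)\\
q^*&0&1/2\text{ in every block}&1/2&kM-m
\end{array}
\]
All entries lie in $\frac1D\Z$. Also $|Q|\le k(16^p+m^\nu)+1$, so $\log|Q|=O(\log n+\log^4D)$.

\begin{lemma}\label{lem:facet}
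The relaxation $\C(f,\emptyset,Q)$ is non-empty. It has a facet-defining cut $\pi$ such that, for some $c>0$ and all $j,a,u$,
\[
\pi(q_{j,a})=c,\qquad\pi(q'_{j,u})=\pi(q'_{j,0})-c\,\delta(u),\qquad\sum_{j=1}^k\pi(q'_{j,0})=1 .
\]
\end{lemma}

\begin{proof}
We first check that $\theta\cdot y\ge kM$ for every feasible $y$, counting columns with multiplicity.
\begin{itemize}
\item If $y(q^*)\ge2$, the cost is at least $2(kM-m)\ge kM$.
\item If $y(q^*)=1$, then either some $q'_{j,u}$ is used, or the global row forces at least $m$ columns $q_{j,a}$. Both add cost at least $m$.
\item If $y(q^*)=0$, each block $j$ uses an odd number of columns $q'_{j,u}$. Three or more cost at least $M$. If exactly one is used, the main rows force at least $\delta(u)$ columns $q_{j,a}$. So each block costs at least $M$.
\end{itemize}
The following solutions are feasible and have cost exactly $kM$.
\begin{enumerate}
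\item[(A)] Use $q^*$ once and a single column $q_{j,a}$ exactly $m$ times.
\item[(B)] Fix $u\in H$ and $i\ne j$. Use $q'_{i,u}$, $q'_{j,u}$, and $q'_{l,0}$ for all $l\ne i,j$. In each of the blocks $i$ and $j$, add a combination attaining $\delta(u)$. The global row equals $2(\delta(u)-u_0)/D$, an integer.
\end{enumerate}

The convex hull of the feasible $y$ is a non-empty rational polyhedron with recession cone $\R_+^Q$. It is therefore described by $y\ge0$ and finitely many facet-defining cuts. By Farkas' lemma, $\theta\ge\sum_l\eta_l\pi^l$ for some of these cuts $\pi^l$, with $\eta_l>0$ and $\sum_l\eta_l\ge kM$. Evaluating at the solutions (A) and (B) shows that every $\pi^l$ is tight at all of them. It also shows that $\theta$ and $\sum_l\eta_l\pi^l$ agree on the columns these solutions use. Hence some $\pi=\pi^l$ is positive on a column $q_{j,a}$.

Tightness at (A) shows that all $\pi(q_{j,a})$ have the same value $c>0$. Tightness at (B) with $u=0$ gives $\sum_j\pi(q'_{j,0})=1$. For general $u$, it then shows that the numbers $\varepsilon_j=\pi(q'_{j,u})+c\,\delta(u)-\pi(q'_{j,0})$ satisfy $\varepsilon_i+\varepsilon_j=0$ for all $i\ne j$. Since $k\ge3$, they all vanish.
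\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For large $D$ we have $k(K-\nu)=\Omega(nD/\log^3D)$. So it suffices to show that the cut $\pi$ of Lemma~\ref{lem:facet} is not a lattice cut of dimension $t<k(K-\nu)$. Fix such a $t$, and any $\alpha\in\Z^{t\times n}$ and $\beta:Q\to\Z^t$.

Let $\omega(a)\in\Z^\nu$ be the coordinate vector of $v(a)$ in a fixed basis of $\Lambda$, padded with zeros. Define
\[
z_j(a)=\big(\beta(q_{j,a});\,0,\dots,0,\omega(a),0,\dots,0\big)\bmod p\ \in\ \F_p^{\,t+k\nu},
\]
with $\omega(a)$ in the $j$th of $k$ slots.

For $j=1,2,\dots$, as long as possible, choose $K$ vectors $z_j(a)$ so that all vectors chosen so far are linearly independent. Since $t+k\nu<kK$, this fails at some block $i\le k$. Let $U$ be the span of the vectors chosen in the earlier blocks. Modulo $U$, the vectors $z_i(a)$ span a space of dimension less than $K$. By Lemma~\ref{lem:FW}, some $z_i(a)$ is congruent modulo $U$ to a combination of at most $K-1$ vectors $z_i(b)$ with $b\in a^\perp$.

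We thus obtain integers $0\le\mu_{j,b}<p$ with $\sum_{j,b}\mu_{j,b}z_j(b)=0$. At most $K$ of them are non-zero in each block. In block $i$ they are supported on $\{a\}\cup a^\perp$, and $\mu_{i,a}=1$. Put $\lambda_{j,b}=\mu_{j,b}/p$. Then
\[
\sum_{j,b}\lambda_{j,b}\,\beta(q_{j,b})\in\Z^t,\qquad u^j:=\sum_b\lambda_{j,b}\,v(b)\in\Lambda,\qquad\sum_b\lambda_{j,b}\le K .
\]

Set $y(q_{j,b})=\lambda_{j,b}$ and $y(q'_{j,\bar u^j})=1$ for all $j$ and $b$, and let $y$ be zero elsewhere. The corresponding $x$ equals $(u^j-\bar u^j)/m$ in the main rows of block $j$. It equals $1$ in the selector rows, and $0$ in the global row by Lemma~\ref{lem:hole}. So $x$ is integral, and hence $\alpha x+\sum_q\beta(q)y(q)\in\Z^t$.

On the other hand, Lemma~\ref{lem:facet} gives
\[
\sum_q\pi(q)y(q)=1-c\sum_{j=1}^k\Big(\delta(\bar u^j)-\sum_b\lambda_{j,b}\Big).
\]
By Lemma~\ref{lem:hole}, every term of the sum over $j$ is non-negative, and the term $j=i$ is positive. Thus $y$ violates the cut.
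\end{proof}

\end{document}
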